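# Cross-validation from one fit for overparametrized multivariable systems: sharp remainders and the role of integrators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Janssen, Stoica, Söderström and Eykhoff (1987) showed that cross-validation over $k$ blocks of $m$ data points, $N=km$, can be replaced by a trace formula computed from one fit. Their argument needs stationary signals and a Hessian with bounded inverse. We prove the approximation without these two hypotheses, for analytic model structures satisfying rate and excitation conditions.

The conditions are verified for least-squares prediction-error estimation of linear systems that lie in the model set and are driven by i.i.d. noise with eight moments. The structure may be arbitrarily overparametrized. The signals may be stationary, contain one stochastic trend, or contain several trends whose coefficients are free parameters. As $k\to\infty$, the remainder is $O_P(k^{-2}m^{-1}+N^{-3/2})$, uniformly over compact analytic families of systems. If filtered residuals are used for validation, it is $O_P(k^{-1}N^{-1/2})$. Each of these three terms is attained. With three trends and constrained coefficients, the trace formula can fail.

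## 1. INTRODUCTION

A list of candidate model structures usually includes some that are too large. In such a structure poles and zeros cancel, the best parameters are not isolated, and the limiting Hessian is singular. Measured signals also often contain integrated components. A selection criterion should be justified in these situations too.

Stone (1977) related leave-one-out cross-validation to a trace formula. Stoica et al. (1986) treated blocks of dependent data. Theorem 3.1 of Janssen et al. (1987) covers multivariable systems and different criteria for estimation and validation. Its proof gives a remainder $O(k^{-2}m^{-1/2})$, and $O(k^{-2}m^{-1})$ when the criteria coincide. It uses stationarity and boundedness of the inverse Hessian.

Later work provides finite-sample bounds, higher-order formulas and other extensions (Beirami et al. 2017; Giordano et al. 2019; Wilson et al. 2020; Ghosh et al. 2020; Dæhlen et al. 2026). These guarantees still rest on curvature or growth conditions in the parameter. For singular analytic models, Watanabe (2010) analyses Bayesian cross-validation with independent data. Dacunha-Castelle and Gassiat (1999) study likelihood ratios for overparametrized ARMA models. Hansen and Sokol (2014) relate a trace formula to the divergence of the least-squares fit at a fixed sample size. We know of no published result that justifies the trace formula for block cross-validation of unidentifiable dynamical models.

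We extend the theorem of Janssen et al. in three directions.

1. For analytic structures, we replace identifiability and stationarity by rate and excitation conditions on the predictor (Theorem 3.1). We verify them for least-squares estimation of linear systems in the model set, with stationary signals, one trend, or several trends with free coefficients (Theorem 3.2). The bounds are uniform in the system, so near cancellations are covered.
2. We show that the remainders are sharp (Theorem 4.1). In particular, with filtered validation residuals, accuracy $o_P(1/N)$ holds throughout this class when $m/k\to0$ and can fail otherwise.
3. We show that some restriction on the trends is necessary (Theorem 4.2).

Since we require analyticity, our theorem does not contain the earlier one for merely smooth, identifiable structures.

Section 2 gives the assumptions, section 3 the approximation theorems, and section 4 their limits. Section 5 concludes. Appendix A develops the tools and appendix B contains the proofs.

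### SOME NOTATIONAL CONVENTIONS

The dual of a Banach space $X$ is $X^*$, with pairing $\langle h,b\rangle$. The Moore–Penrose inverse of $H$ is $H^+$. Convergence in law is written $\Rightarrow$, and $\|\cdot\|_4$ is the $L^4$ norm. We write $\operatorname{av}$ for $k^{-1}\sum_{p=1}^k$. In all limits $k\to\infty$, while $m\ge1$ may vary arbitrarily unless stated otherwise.

## 2. PRELIMINARIES AND BASIC ASSUMPTIONS

The parameter is $\theta=(\beta,\alpha)\in\Theta\times\mathbb R^{n_\alpha}$. The free part $\alpha$ may be absent. The set $\Theta$ is compact and is partitioned into finitely many subanalytic analytic manifolds, called faces. A box with its open faces is the basic example.

Let $\ell_t(\theta)$ and $f_t(\theta)$ be the estimation and validation losses, and put
$$V=\frac1N\sum_{t=1}^N\ell_t,\qquad J=\frac1N\sum_{t=1}^Nf_t,\qquad I_p=\{(p-1)m+1,\dots,pm\}.$$
Let $\hat\theta$ be any global minimizer of $V$, and $\hat\theta_p$ any global minimizer of $\sum_{t\notin I_p}\ell_t$.

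The assumptions concern a feature vector $b(\theta)$. It should be thought of as the scaled error in the impulse response of the predictor. Many parameters may have the same features.

**Assumption 1 (analyticity).** There are a separable Banach space $X_1$, a compact subanalytic set $\mathcal G$ of system indices, and real-analytic maps $a,c,\bar V$ from a neighbourhood of $\Theta\times\mathcal G$ to $X_1^*,\mathbb R^\nu,\mathbb R$. With $X=X_1\times\mathbb R^\nu\times\mathbb R^{n_\alpha}$, define
$$b(\theta)=\big(\sqrt N\,a(\beta,\gamma_N),\;D_Nc(\beta,\gamma_N),\;\alpha\big)\in X^*,\qquad U(\theta)=N\bar V(\beta,\gamma_N)+\tfrac12\alpha^TR_N\alpha .\tag{2.1}$$
The indices $\gamma_N\in\mathcal G$ and the square matrices $D_N$ are deterministic and arbitrary. The matrix $R_N$ is random and positive definite, with $R_N^{-1}=O_P(1)$.

For a function $g$ on $X^*$ whose gradient is a $C^2$ map into $X$, set
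$$[g]_K=\|\nabla g(0)\|+\sqrt k\sup_{\|b\|\le K}\big(\|D\nabla g(b)\|+\|D^2\nabla g(b)\|\big).$$

**Assumption 2 (fluctuations).** There are random functions $\zeta,\eta_p,\chi_p$ of this kind, with $\sum_p\eta_p=\sum_p\chi_p=0$, such that
$$NV=U+\zeta(b),\qquad \sum_{t\in I_p}\ell_t=mV+\frac{\eta_p(b)}{\sqrt k},\qquad \sum_{t\in I_p}f_t=mJ+\frac{\chi_p(b)}{\sqrt k}.\tag{2.2}$$
For each $K$, both $[\zeta]_K$ and $\operatorname{av}([\eta_p]_K^4+[\chi_p]_K^4)$ are $O_P(1)$. If $f\ne\ell$, we also require $NJ=\Psi(b)$, where $\sup_{\|b\|\le K}\|D\nabla\Psi(b)\|=O_P(1)$ for each $K$.

We call $s_N=\nabla\zeta(0)$ the score.

**Assumption 3 (rates).** The quantities $\|b(\hat\theta)\|$ and $\max_p\|b(\hat\theta_p)\|$ are $O_P(1)$. So is $\|b\|$ at a minimizer of $U+\langle s_N,b\rangle$.

**Assumption 4 (excitation).** The first two components of $s_N$ converge in law to an independent pair $(Z_1,Z_2)$. Here $Z_2$ has a density, and $Z_1$ is centred Gaussian with $\operatorname{Var}\langle Z_1,b\rangle>0$ for every nonzero $b\in X_1^*$.

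**Remark 2.1.** The classical situation corresponds to $X_1=\{0\}$, $c=\beta-\beta^*$, $D_N=\sqrt N I$, and $\bar V$ equal to the expected loss. Assumptions 2 and 3 then express the usual $\sqrt N$ rates. In general we impose nothing on the rank of $\partial b/\partial\beta$ or on the Hessian in $\beta$. Assumptions 1–4 do not require stationarity, a quadratic loss, or a system in the model set.

## 3. CROSS-VALIDATION CRITERIA FOR UNIDENTIFIABLE MODEL STRUCTURES

### 3.A The general approximation

The exact criterion and the trace formula are
$$C_I=\sum_{p=1}^k\sum_{t\in I_p}f_t(\hat\theta_p),\qquad C_1=J(\hat\theta)+\frac1{N^2}\sum_{p=1}^kz_p^TV_{\theta\theta}(\hat\theta)^+w_p .\tag{3.1}$$
Here $w_p$ and $z_p$ are the gradients at $\hat\theta$ of $\sum_{I_p}\ell_t$ and $\sum_{I_p}f_t$. Derivatives in $\beta$ are taken in any chart of the face containing $\hat\beta$. At an interior point with invertible Hessian, $C_1$ is exactly the criterion of Janssen et al.

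Put $\kappa_N=0$ if $f=\ell$, and $\kappa_N=\|\nabla\Psi(0)\|$ otherwise. The skewness of the block scores is
$$\tau_N=\sup_\Omega\big|\operatorname{av}\Omega\big(\nabla\chi_p(0),\nabla\eta_p(0),\nabla\eta_p(0)\big)\big| ,$$
where $\Omega$ ranges over trilinear forms of norm at most one acting on the components in $X_1\times\mathbb R^\nu$. Assumption 2 gives $\tau_N=O_P(1)$.

**Theorem 3.1.** *Under Assumptions 1–4, $C_1-J(\hat\theta)=O_P(1/N)$ and*
$$\frac1NC_I=C_1+O_P\Big(\frac{1+\kappa_N}{k^2m}+\frac{\tau_N}{N\sqrt k}\Big).\tag{3.2}$$

*Proof:* See appendix B.

**Remark 3.1.** The $\hat\theta_p$ are global minimizers and need not be close to $\hat\theta$. Part of the proof is to show that, with high probability, deleting a block does not move the fit to a competing model.

### 3.B Linear multivariable systems

Let $e(t)$ be i.i.d. vectors with zero mean, unit covariance and finite eighth moments. Define the random walk $\sigma(t+1)=\sigma(t)+e(t)$, $\sigma(1)=0$. Consider residuals
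$$\varepsilon(t,\theta)=L_0(\gamma)e(t)+\sum_{j\ge1}L_j(\beta,\gamma)e(t-j)+Mv(t),\tag{3.3}$$
$$v(t)=B_0(\gamma)\sigma(t)+\sum_{j\ge1}B_j(\gamma)e(t-j).$$
The matrices $L_0$ and $B_0$ have full row rank. All $L_j$ and $B_j$ are holomorphic and bounded by $C\rho_0^j$, with $\rho_0<1$, on a fixed complex neighbourhood of $\Theta\times\mathcal G$. We allow three cases:

- **(a)** the term $Mv$ is absent;
- **(b)** $v$ is scalar, and $M=M(\beta,\gamma)$ is analytic;
- **(c)** $v$ has any dimension, and $M$ is a free parameter matrix.

We assume that the system lies in the model set: for each $\gamma$, some parameter value gives $M=0$ and $L_j=0$ for all $j\ge1$.

**Theorem 3.2.** *In each of these cases, let $\ell_t=\frac12|\varepsilon(t,\theta)|^2$. The following bounds hold uniformly in $\gamma\in\mathcal G$. If $f=\ell$, then*
$$\frac1NC_I=C_1+O_P\Big(\frac1{k^2m}+\frac1{N^{3/2}}\Big).\tag{3.4}$$
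*If $f_t=\frac12|\sum_{i=0}^nQ_i\varepsilon(t-i,\theta)|^2$ for fixed matrices $Q_i$, then*
$$\frac1NC_I=C_1+O_P\Big(\frac1{k\sqrt N}\Big).\tag{3.5}$$

*Proof:* See appendix B.

**Example 3.1.** Let the inputs and outputs be a stable rational filter of $e$, possibly plus a multiple of a scalar trend $v=B_0\sigma$, with coefficients analytic in $\gamma$. Feedback is allowed. Let the predictor be a strictly causal state-space filter whose matrices are analytic in $\beta$ and which is stable throughout $\Theta$. Since
$$v(t-j)=v(t)-B_0\big(e(t-1)+\dots+e(t-j)\big),$$
the steady-state prediction error has the form (3.3), in case (a) or (b). This includes ARMAX structures of excessive order and fully parametrized, non-minimal state-space models. Case (c) includes error-correction structures with unrestricted coefficients on the levels of non-cointegrated signals.

**Remark 3.2.** Consider the rule that selects the smallest $C_1$ among finitely many such structures. With $f=\ell$, it attains the smallest $C_I/N$ up to $o_P(1/N)$ for every block length. With filtered validation, the same holds when $m/k\to0$.

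## 4. SOME ASYMPTOTIC RESULTS ON THE LIMITS OF THE APPROXIMATION

We first show that no term in (3.4) or (3.5) can be reduced. Let $e=(e_0,e_1,e_2)^T$ have independent bounded components, with $Ee_0^3=Ee_1^3=1$ and $e_2=\pm1$. We use the constrained ARX structure
$$\varepsilon(t,\theta)=e_0(t)-\mu^Te(t-1),\qquad \mu=\beta_1(1,\cos\beta_2,\sin\beta_2)^T,\quad|\beta_1|\le1,\ |\beta_2|\le4.\tag{4.1}$$
The true system is the vertex of a cone. A static cone model is used by LaMont and Wiggins (2015). Let $\xi=(\xi_0,\xi_1,\xi_2)$ be standard normal, and put $\xi'=(\xi_1,\xi_2)$.

**Theorem 4.1.** *Let $\ell_t=\varepsilon(t,\theta)^2/2$.*

*(i) For $\varepsilon=e_0(t)-\beta e_2(t-1)$, $|\beta|\le1$, and $f=\ell$, we have $k^2m(C_I/N-C_1)\to3/2$ in probability.*

*(ii) For (4.1), with $f=\ell$ and $m/k\to0$,*
$$N^{3/2}(C_I/N-C_1)\Rightarrow\frac{3|\xi_0|\xi_1\xi_2^2}{4|\xi'|^5}.$$

*(iii) For (4.1), with $f_t=\frac12(\varepsilon(t,\theta)+\varepsilon(t-1,\theta))^2$ and $m\to\infty$,*
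$$k\sqrt N\,(C_I/N-C_1)\Rightarrow-\frac{\operatorname{sign}\xi_0}{4|\xi'|}.$$

*Proof:* See appendix B.

Cases (b) and (c) might suggest that $M$ can be an arbitrary analytic function for any number of trends. This is false.

**Theorem 4.2.** *Let $e(t)$ be standard Gaussian in $\mathbb R^3$. Let $f=\ell=\frac12|\varepsilon|^2$, where*
$$\varepsilon(t,\theta)=e(t)-\beta_0(I-2nn^T)\sigma(t),\qquad\theta=(\beta_0,n)\in[0,1]\times S^2 .$$
*Then $C_I/N-V(\hat\theta)=O_P(\sqrt k/N)$. On the other hand, for some $c_0>0$ and all large $k$,*
$$P\big(C_1-V(\hat\theta)>c_0N^{-1/2}\big)\ge3/4 .$$

*Proof:* See appendix B.

When $m\to\infty$, the trace term therefore overstates the cross-validation correction by a factor of order at least $\sqrt m$, with probability bounded away from zero. The cause is that the limiting score lies on an algebraic subvariety, so Assumption 4 fails.

## 5. CONCLUDING REMARKS

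For the linear systems of Theorem 3.2, overparametrization adds only the term $N^{-3/2}$ to the classical remainder when the two criteria coincide. When they differ, it restricts the block length to $m=o(\sqrt N)$. Integrators do no harm in cases (b) and (c), but they can destroy the approximation when their coefficients are constrained.

Our bounds hold in probability, and we make no claim about expectations. We have verified Assumptions 1–4 only for systems in the model set. We have not treated two trends with constrained coefficients, nor the second criterion and the instrumental-variable variant of Janssen et al.

## APPENDIX A: Some results on analytic families

In this appendix $\alpha$ is absent, so $X=X_1\times\mathbb R^\nu$.

"Definable" refers to the o-minimal structure $\mathbb R_{\rm an}$. It contains the semialgebraic sets and the restrictions to compact subanalytic sets of functions analytic nearby. It is closed under first-order definitions. We use two standard facts (van den Dries and Miller 1996).

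- In a definable family of sets, the number of connected components is uniformly bounded. The same holds for the number of intervals of monotonicity in a definable family of functions of one variable.
- Finitely many definable sets and functions admit a finite cylindrical decomposition into $C^4$ cells, compatible with the sets, on which the functions are $C^4$.

Bounding derivatives through monotonicity, as in Lemma A.1, is a familiar device (see Yomdin and Comte 2004). Finite generation of analytic ideals, used in Lemma A.2, is a standard tool in singular learning theory (Watanabe 2009). Generic stability of a single tame problem under finite-dimensional linear perturbations is proved by Drusvyatskiy, Ioffe and Lewis (2016). Lemma A.3 gives a version that is uniform in $N$ and allows infinite-dimensional perturbations.

**Lemma A.1.** *Let $g_\omega$ and $S_\omega$ be definable families of functions and sets in a fixed cube. For a constant $C$ independent of $\omega$:*

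*(i) $\operatorname{vol}\{|g_\omega|\le K,\ |\partial_ig_\omega|>K'\}\le CK/K'$;*

*(ii) for $r\le1$, the $r$-neighbourhood of $S_\omega$ has volume at most $\operatorname{vol}S_\omega+Cr$.*

*Proof.* On each coordinate line, $\{|g_\omega|\le K\}$ splits into boundedly many points and intervals of monotonicity. The integral of $|\partial_ig_\omega|$ over them is $O(K)$. Fubini's theorem and Markov's inequality give (i).

For (ii), thicken one coordinate at a time. The intermediate sets form a definable family, so each meets a line in boundedly many intervals. Each step therefore adds volume $O(r)$. ∎

**Lemma A.2.** *Every dense subspace of $X_1$ contains a finite-dimensional subspace $E_1$ with the following property. For any $\gamma\in\mathcal G$ and any four points of $\Theta$, there is a linear map $T:X_1\to E_1$ such that $\langle Th,a(\cdot,\gamma)\rangle$ and $\langle h,a(\cdot,\gamma)\rangle$ have the same derivatives of orders $0,1,2$ at these points. Moreover $\|T\|\le C_T$, where $C_T$ does not depend on $\gamma$ or the points.*

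*Proof.* Let $j(h)$ be the vector of these derivatives. For a unit vector $\lambda$ put $\Lambda_\pi(h)=\lambda^Tj(h)$, where $\pi$ collects $\gamma$, the four points and $\lambda$. Then $\pi$ ranges over a compact set, and $\Lambda_\pi(h)$ is analytic in $\pi$.

Fix $\pi_0$. The ring of analytic germs at $\pi_0$ is Noetherian. Hence the ideal generated by all germs $\pi\mapsto\Lambda_\pi(h)$ is generated by those of finitely many $h_i$. The closed, convex, symmetric sets
$$\Big\{h:\ |\Lambda_\pi(h)|\le n\sum_i|\Lambda_\pi(h_i)|\ \text{ whenever }|\pi-\pi_0|<1/n\Big\},\qquad n\ge1,$$
therefore cover $X_1$. By Baire's theorem, one of them contains a ball about zero. A finite cover in $\pi$ now gives finitely many $h_i$ with
$$\|\Lambda_\pi\|\le C\sum_i|\Lambda_\pi(h_i)|\quad\text{for all }\pi.$$
This remains true, with $2C$, after moving the $h_i$ slightly into the dense subspace. Let $E_1$ be their span.

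Then $\|\Lambda_\pi\|\le C'\|\Lambda_\pi|_{E_1}\|$. By separation of convex sets, each $j(h)$ equals $j(x)$ for some $x\in E_1$ with $\|x\|\le C'\|h\|$. Let $Th$ be the solution of least norm for a fixed Euclidean structure on $E_1$. This choice is linear and uniformly bounded. ∎

We extend $T$ by the identity on $\mathbb R^\nu$, enlarging $C_T$ if needed. It then maps $X$ into $E=E_1\times\mathbb R^\nu$ and matches the derivatives of $\langle h,b(\cdot)\rangle$, whatever $N$ and $D_N$ are.

A *minimizer for $h$* means a global minimizer of $U+\langle h,b\rangle$. The minimum value is $F(h)$. Call a ball in $X$ **$K$-stable** if the following hold for all $h$ and $h+u$ in it.

- **(S1)** All minimizers for $h$ have the same features, denoted $\Phi(h)$.
- **(S2)** At any such minimizer, let $A$ be the derivative of $b$, and $H_0$ the Hessian of $U+\langle h,b\rangle$, along the face. Then $\operatorname{range}A^T\subset\operatorname{range}H_0$, and $G=AH_0^+A^T$ has norm at most $K$.
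- **(S3)** $\Phi$ is $K$-Lipschitz, and for a bilinear map $G_2=G_2(h)$ of norm at most $K$,
$$\|\Phi(h+u)-\Phi(h)+Gu-G_2[u,u]\|\le K\|u\|^3 .$$

Given $K_0$, call a ball **remote** if none of its points has a minimizer with $\|b\|\le K_0$.

**Lemma A.3.** *Let Assumptions 1 and 4 hold. For all $K_0$ and $\delta>0$ there are $r,K>0$ such that, for large $N$, the ball of radius $r$ about $s_N$ is remote or $K$-stable with probability at least $1-\delta$.*

*Proof.* The covariance operator of $Z_1$ has dense range, since a functional annihilating that range has zero variance. Choose $E_1$ in this range.

*Step 1: perturbations in $E$.* Fix $s_0\in X$ and a cube in $E$. Regard $\omega=(\sqrt N,\gamma_N,D_N)$ as a continuous parameter. The function $U+\langle s_0+x,b\rangle$ is definable in $(\omega,x,\beta)$.

Call $\beta$ critical if the derivative along its face vanishes. For fixed $(\omega,x)$ there are finitely many critical values, because the function is constant on each cell of the critical set. Define the gap as the distance from the lowest critical value to the next one, or as $1$ if there is only one. The gap is positive and definable.

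Take a $C^4$ cell decomposition in the order $(\omega,x,\beta)$, compatible with the faces and with the set of minimizers. Require also that the gap be continuous on the base cells, and that these be compatible with the set $\{\|D_xF\|\le K_0\}$.

Fix $\omega$ and consider an open cell in the $x$-space. Every minimizer over it lies on a $C^4$ family of minimizers $\beta(x)$ within one face, since a cell has a section through each of its points. In particular $F$ is $C^4$ there. Differentiating the value and the stationarity equation gives, for $u\in E$,
$$D_xF[u]=\langle u,b\rangle,\qquad H_0\,D\beta[u]+A^Tu=0 .$$
Consequently, for $u,u'\in E$,
$$A^Tu\in\operatorname{range}H_0,\qquad D_x^2F[u,u']=-(A^Tu)^TH_0^+A^Tu'.\tag{A.1}$$

Apply Lemma A.1(i) successively to the derivatives of $F$ of orders $1,2,3$, in a slightly larger cube. Within $\{\|D_xF\|\le K_0\}$, the set where a derivative of order at most four exceeds $K_1$ has arbitrarily small volume for large $K_1$, uniformly in $\omega$. Add the non-open cells to this set and apply Lemma A.1(ii).

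We obtain $r_1$ and $K_1$, independent of $\omega$, with the following property. Outside a set of $x_0$ of arbitrarily small volume, the closed ball of radius $r_1$ about $x_0$ lies in one open cell. On that ball, either $\|D_xF\|>K_0$ throughout, or all derivatives of $F$ of orders one to four are bounded by $K_1$.

Fix such an $x_0$, and put $s=s_0+x_0$, $\mathbb B=\{x\in E:\|x\|\le r_1\}$ and $r=r_1/C_T$. On $s+\mathbb B$ the gap is at least some $g_0>0$, which may depend on $\omega$ and $x_0$.

*Step 2: passage from $E$ to $X$.* Let $\|h\|<r$, and let $\beta$ be a minimizer for $s+h$. Consider the $x\in\mathbb B$ for which $\langle x,b\rangle$ and $\langle h,b\rangle$ have the same value and gradient at $\beta$. They form a nonempty convex set. We claim that $\beta$ is a minimizer for $s+x$ for every such $x$.

The point $\beta$ is critical for $s+x$, with critical value $F(s+h)$. Thus $F(s+h)-F(s+x)$ is either zero or at least $g_0$. By continuity, the same alternative holds on the whole convex set. For $h=0$ it is zero, as the choice $x=0$ shows.

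Suppose the claim holds for $(h,\beta)$, and let $\beta'$ be a minimizer for $s+h'$. Choose $T$ to match at both $\beta$ and $\beta'$. Since $F(s+h)=F(s+Th)$,
$$|F(s+h')-F(s+Th')|\le(1+C_T)\sup_\Theta\|b\|\;\|h'-h\| .$$
This is less than $g_0$ when $\|h'-h\|$ is below a fixed positive number. The claim then holds for $(h',\beta')$. Finitely many such steps along a segment from $0$ prove the claim throughout the ball.

In particular, if the ball of radius $r$ about $s$ is not remote, then $\|D_xF\|\le K_0$ somewhere on $s+\mathbb B$. The bounds $K_1$ then apply.

*Step 3: stability.* Suppose the ball is not remote. Take up to four points $s+h$ in it, a minimizer for each, and one map $T$ matching at all these minimizers. By Step 2 and (A.1), at each of them, for all $u,u'\in X$,
$$\langle u,b\rangle=D_xF(s+Th)[Tu],\qquad\langle u',Gu\rangle=-D_x^2F(s+Th)[Tu,Tu'],\tag{A.2}$$
and $A^Tu=A^TTu\in\operatorname{range}H_0$.

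Using two minimizers for the same $h$ gives (S1) and (S2), and shows that $G$ depends only on $h$. Using two different points and Taylor's formula in $E$ shows that $\Phi$ and $G$ are Lipschitz and that $D\Phi=-G$. Using the vertices of a parallelogram gives
$$\|G(h+u+u')-G(h+u)-G(h+u')+G(h)\|\le C\|u\|\|u'\| .\tag{A.3}$$
All constants depend only on $K_1$ and $C_T$.

Apply (A.3) with equal increments at successive dyadic scales. It shows that $G'u=\lim_n2^n\big(G(h+2^{-n}u)-G(h)\big)$ exists and that
$$\|G(h+u)-G(h)-G'u\|\le C\|u\|^2 .$$
The map $G'$ is bounded, and it is additive by (A.3), so it is linear. Integrating $D\Phi=-G$ along a segment gives (S3), with $G_2[u,u']=-\frac12(G'u)u'$.

*Step 4: probability.* Since $E_1$ lies in the range of the covariance operator, Gaussian regression gives $(Z_1,Z_2)=S_0+Y$, where $Y\in E$ has a density and is independent of $S_0$.

Let $\mathcal A_{N,j}$ be the set of centres of balls of radius greater than $1/j$ that are remote or $j$-stable. This set is open. Steps 1–3 show that, for every $s_0$,
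$$\sup_NP(s_0+Y\notin\mathcal A_{N,j})\to0\qquad(j\to\infty).$$
By dominated convergence, the same holds with $S_0$ in place of $s_0$.

The law of $s_N$ converges in the Prokhorov metric. So, for large $j$ and then large $N$, the score lies within $1/(2j)$ of $\mathcal A_{N,j}$ with probability at least $1-\delta$. Both properties pass to smaller balls. Take $r=1/(2j)$ and $K=j$. ∎

## APPENDIX B: Proofs

### Proof of Theorem 3.1

In $U+\langle h,b\rangle$, the variable $\alpha$ separates and is minimized at $-R_N^{-1}h_\alpha$. This adds a block $R_N^{-1}$ to $G$ and nothing to $G_2$. By the assumptions and Lemma A.3, we may therefore work on an event of probability arbitrarily close to one on which:

- the features in Assumption 3 are bounded by $K_0$;
- the ball of radius $r$ about $s_N$ is $K$-stable;
- $[\zeta]$ and $\operatorname{av}y_p^4$ are bounded, where $y_p=1+[\eta_p]+[\chi_p]$ and the seminorms have radius $K_0+Kr$.

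On this event $\max_py_p=O(k^{1/4})$, and all constants below are deterministic. By (2.2), $\hat\theta_p$ minimizes $U+(\zeta+g_p)(b)$, where
$$g_p=-\frac{\sqrt k}{k-1}\,\eta_p .$$

*Step 1: reduction to linear perturbations.* Let $\varphi$ be $\zeta$ or $\zeta+g_p$, and let $\theta'$ be the corresponding estimate. Put $b'=b(\theta')$ and $h=\nabla\varphi(b')$. Uniformly in $p$, we have $\|h-s_N\|\to0$. Also $\|D\nabla\varphi\|\le\mu$ on the feature ball, where $\mu=Ck^{-1/2}$.

Put $d=\|b'-\Phi(h)\|$, which is bounded, and $\mathcal E=U(\theta')+\langle h,b'\rangle-F(h)\ge0$. Comparing $\theta'$ with a minimizer for $h$, and expanding $\varphi$ at $b'$, gives
$$\mathcal E\le\mu d^2/2.$$
On the other hand, for $\|u\|\le r/2$,
$$U(\theta')+\langle h+u,b'\rangle\ge F(h+u)\ge F(h)+\langle u,\Phi(h+u)\rangle .$$
Hence $\mathcal E\ge\langle u,\Phi(h)-b'\rangle-K\|u\|^2$. Taking the supremum over $\|u\|=\mu d$ gives $\mathcal E\ge\mu(1-K\mu)d^2$. For large $k$, the two bounds force $d=0$ and $\mathcal E=0$.

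Write $\hat b=b(\hat\theta)$ and $b_p=b(\hat\theta_p)$. We have shown that $\hat\theta$ is a minimizer for $h_0=\nabla\zeta(\hat b)$, and that $b_p=\Phi(h_p)$ with $h_p=\nabla(\zeta+g_p)(b_p)$.

*Step 2: expansion of the features.* Put $\Delta_p=b_p-\hat b$, $u_p=\nabla g_p(\hat b)$ and $P=D\nabla\zeta(\hat b)$. We have
$$\|\Delta_p\|\le K\|h_p-h_0\|\le K\big(\mu\|\Delta_p\|+\|u_p\|\big),$$
so $\Delta_p=O(k^{-1/2}y_p)$. The seminorm bounds then give
$$h_p-h_0=u_p+P\Delta_p+O(k^{-3/2}y_p^2),\qquad\|P\|=O(k^{-1/2}).$$
Insert this in (S3) at $h_0$, and put $\Gamma=(I+GP)^{-1}G$. The result is
$$\Delta_p=-\Gamma u_p+G_2[u_p,u_p]+O(k^{-3/2}y_p^3).\tag{B.1}$$

*Step 3: the trace term.* By the chain rule, $H=NV_{\theta\theta}(\hat\theta)$ equals $H_0+A^TPA$. For $u\in X$ set $x=H_0^+A^T(u-P\Gamma u)$. Then $Ax=\Gamma u$, and (S2) gives $Hx=A^Tu$. Thus $\operatorname{range}A^T\subset\operatorname{range}H$ and $AH^+A^T=\Gamma$.

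Now $w_p=k^{-1/2}A^T\nabla\eta_p(\hat b)$, $z_p=mJ_\theta+k^{-1/2}A^T\nabla\chi_p(\hat b)$ and $\sum_pw_p=0$. Therefore
$$N\big(C_1-J(\hat\theta)\big)=\operatorname{av}\langle\nabla\chi_p(\hat b),\Gamma\nabla\eta_p(\hat b)\rangle=O(1).\tag{B.2}$$

*Step 4: the exact criterion.* Since $\sum_p\chi_p=0$,
$$C_I-NJ(\hat\theta)=\mathcal R+k^{-1/2}\sum_p\big(\chi_p(b_p)-\chi_p(\hat b)\big),\qquad\mathcal R=N\operatorname{av}\big(J(\hat\theta_p)-J(\hat\theta)\big).$$
Each summand is $\langle\nabla\chi_p(\hat b),\Delta_p\rangle+O(k^{-3/2}y_p^3)$. Substitute (B.1). The linear terms give $k/(k-1)$ times (B.2). In the quadratic terms, moving the gradients from $\hat b$ to $0$ costs $O(1/k)$. Hence
$$C_I-NC_1=\mathcal R+k^{-1/2}\operatorname{av}\big\langle\nabla\chi_p(0),G_2[\nabla\eta_p(0),\nabla\eta_p(0)]\big\rangle+O(1/k).\tag{B.3}$$
The middle term is $O(\tau_Nk^{-1/2})$.

If $f=\ell$, optimality of the two estimates gives
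$$0\le NV(\hat\theta_p)-NV(\hat\theta)\le g_p(\hat b)-g_p(b_p)=O(y_p^2/k),$$
so $\mathcal R=O(1/k)$. Otherwise, expand $\Psi$ and use $\sum_pu_p=0$ in (B.1):
$$\mathcal R=\langle\nabla\Psi(0),\operatorname{av}\Delta_p\rangle+O(1/k),\qquad\operatorname{av}\Delta_p=\frac1k\operatorname{av}G_2[\nabla\eta_p(0),\nabla\eta_p(0)]+O(k^{-3/2}).\tag{B.4}$$
Thus $\mathcal R=O((1+\kappa_N)/k)$. Dividing by $N$ gives (3.2). ∎

### Proof of Theorem 3.2

By compactness, it suffices to treat a convergent sequence $\gamma_N$.

*Assumption 1.* Fix $\rho\in(\rho_0,1)$. Let $X_1$ be the space of matrix sequences with norm $\sum_{j\ge1}\rho^j|h_j|$. Take $a=(L_j)_{j\ge1}$ and $\bar V=\frac12\sum_{j\ge1}|L_j|^2$, with Frobenius norms. Both maps are analytic. Write
$$\varepsilon_0=L_0e,\qquad b_0=NM,\quad\phi_0(t)=v(t)/\sqrt N,\qquad b_j=\sqrt NL_j,\quad\phi_j(t)=e(t-j)\quad(j\ge1).$$
For an interval $I$,
$$\sum_{t\in I}\ell_t=\text{const}+\sum_{j\ge0}\operatorname{tr}b_jS_j(I)+\frac12\sum_{i,j\ge0}\operatorname{tr}b_iR_{ij}(I)b_j^T,\tag{B.5}$$
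where $S_j(I)=N^{-1/2}\sum_I\phi_j\varepsilon_0^T$ and $R_{ij}(I)=N^{-1}\sum_I\phi_i\phi_j^T$. We omit $I$ when it is the whole sample.

In case (c), take $\alpha=\operatorname{vec}b_0$ and include the $R_{00}$ term in $U$. In case (b), take $c=(M,|M|^2)$ and $D_N=\operatorname{diag}(NI,N^2)$. The $R_{00}$ term is then linear in the features, and we include it in $\zeta$.

*Assumption 2.* For $|I|=n$ and $i,j\ge1$, we have
$$\|S_0(I)\|_4+\|S_j(I)\|_4\le C\sqrt{n/N},\qquad\|R_{00}(I)\|_4\le Cn/N,$$
$$\|R_{ij}(I)-ER_{ij}(I)\|_4\le C\sqrt n/N,\qquad\|R_{0j}(I)\|_4\le Cj\sqrt n/N.\tag{B.6}$$
The first and third bounds are Burkholder's inequality. The second follows because $\phi_0(t)$ is bounded in $L^8$. For the last, split $\phi_0(t)$ into the part driven by noise before time $t-j$ and the rest. The first part gives a martingale sum. The second has $L^8$ norm $O(j/\sqrt N)$ and contributes $O(jnN^{-3/2})$.

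The means $ER_{ij}$, $i,j\ge1$, produce $N\bar V$, and they cancel in $\eta_p$. Sum (B.6) with weights $\rho^j$ and $\rho^{i+j}$. The gradients of $\zeta$ and $\eta_p$ at zero are bounded in $L^4$. Their second derivatives are $O(N^{-1/2})$ and $O(k^{-1/2})$ in $L^4$, respectively; in $\eta_p$ we keep the $R_{00}$ term as a quadratic in $b_0$. Third derivatives vanish.

Filtered validation produces finitely many sums of the same kinds, with shifted time arguments. Their centred stationary parts, and their parts involving $\phi_0$, obey the same bounds. The stationary means are equal in all blocks, so they cancel in $\chi_p$. They contribute $O(\sqrt N)$ to $\nabla\Psi(0)$ and $O(1)$ to $D\nabla\Psi$. Hence Assumption 2 holds, with $\kappa_N=O_P(\sqrt N)$.

*Assumption 4.* Apply the martingale functional central limit theorem to $e(t)$ and finitely many products $e(t-j)\varepsilon_0(t)^T$. The limits are independent Brownian motions with nonsingular covariances. The tails in $X_1$ are uniformly small by (B.6). Thus $(S_j)_{j\ge1}$ converges to a nondegenerate Gaussian $Z_1$, independent of the limit $W$ of the scaled random walk.

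When adapted integrands and martingale integrators of bounded variance converge jointly, their stochastic integrals converge jointly with them (Kurtz and Protter 1991; see also Chan and Wei 1988). With $w=B_0W$, we get
$$(S_0,R_{00})\Rightarrow\Big(\int_0^1w\,dW^TL_0^T,\ \int_0^1ww^T\,dt\Big).$$
The second limit is positive definite almost surely, so $R_{00}^{-1}=O_P(1)$.

In case (b) we must show that this pair has a density. Given $w(1)$ and all but one Fourier coefficient of the Brownian bridge, $\int w^2$ is a nonconstant quadratic in the remaining Gaussian coefficient. So $(w(1),\int w^2)$ has a density. By Itô's formula, so has $(\int w\,dw,\int w^2)$. Given $w$, the integrals against the components of $W$ orthogonal to $B_0$ are nondegenerate Gaussian. Finally, $L_0$ is surjective, so it preserves absolute continuity.

*Assumption 3.* Apply Lemma A.2 with the finitely supported sequences as the dense subspace. It gives $\|a\|^2\le C\sum_{j\ge1}|L_j|^2$ on $\Theta\times\mathcal G$.

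Consider the full criterion, the linearized criterion and all the leave-out criteria as quadratics in $(b_j)_{j\ge0}$. Their linear parts have norm $O_P(1)$, uniformly in $p$. Their quadratic parts differ from
$$\tfrac12\sum_{j\ge1}|b_j|^2+\tfrac12\operatorname{tr}b_0R_{00}b_0^T$$
by forms of norm $o_P(1)$, uniformly in $p$. This form is coercive on the model set, and $b=0$ is feasible. All the minimizing features are therefore $O_P(1)$.

Theorem 3.1 now gives (3.5), since $\tau_N=O_P(1)$ and $k\le N$.

*Skewness.* For (3.4) it remains to show that
$$\tau_N=O_P(m^{-1/2}+k^{-1/2}).\tag{B.7}$$
Removing the centring of the block scores changes $\tau_N$ by $O_P(k^{-1/2})$. Their coordinates are then entries of $m^{-1/2}\sum_{I_p}\phi_j\varepsilon_0^T$.

Take three coordinates with lags at most $j$, where $j\ge1$. For a positive lag, discard the terms that involve noise from earlier blocks. For lag zero, freeze $\phi_0$ at the first time of the block. These changes have $L^6$ norm $O(\sqrt{j/m}+k^{-1/2})$.

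Each modified coordinate is a factor determined by earlier blocks, times a normalized sum of centred $j$-dependent variables independent of those blocks. The third mixed moment of the sums is $O(j^2m^{-1/2})$. After subtracting conditional means, the triple products are orthogonal in $p$ and bounded in $L^2$. The average of the original triple products is therefore $O(j^2m^{-1/2}+k^{-1/2})$ in $L^1$. Summing over the three coordinates with their exponential weights proves (B.7). ∎

### Proof of Theorem 4.1

(i) The regressor has square one. With probability tending to one all estimates are interior, and then $\hat\beta_p-\hat\beta=w_p/(N-m)$. Substitution gives
$$C_I-NC_1=\Big(\frac1{k-1}+\frac{k}{2(k-1)^2}\Big)\frac1N\sum_pw_p^2 .$$
Up to sign and centring, $w_p/\sqrt m$ is the normalized block sum of $e_2(t-1)e_0(t)$. These sums are independent, with unit variance and bounded fourth moments. Hence $N^{-1}\sum_pw_p^2\to1$ in probability.

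(ii) Identify the features with $\sqrt N\mu$. The score is $-\xi_N$, where $\xi_N=N^{-1/2}\sum_te(t-1)e_0(t)\Rightarrow\xi$. For bounded $x$ and large $N$, $\Phi(-x)$ is the projection of $x$ on the cone. Off the set $\{x_0=0\}\cup\{x'=0\}$, this projection is $\nabla q(x)$, where
$$q(x)=\tfrac14(|x_0|+|x'|)^2 .$$
Thus $G_2=\frac12D^3q(\xi_N)+o_P(1)$.

Up to a common term $O_P(k^{-1/2})$, we have $\nabla\eta_p(0)=-d_p$, where $d_p=m^{-1/2}\sum_{I_p}e(t-1)e_0(t)$. The $d_p$ are one-dependent, with unit covariance and bounded moments. Their only nonzero third moments are $Ed_{p,0}^3=Ed_{p,1}^3=m^{-1/2}$. Their empirical second and third moments are within $O_P(k^{-1/2})$ of the true ones. Since $\partial_0^3q=0$, (B.3) gives
$$\sqrt N(C_I-NC_1)=-\tfrac12\partial_1^3q(\xi_N)+o_P(1)+O_P(\sqrt{m/k}).$$
Finally, $\partial_1^3q=-\frac32|x_0|x_1x_2^2/|x'|^5$.

(iii) Here $\nabla\Psi(0)=-\sqrt N(1,0,0)^T+O_P(1)$. By (B.4),
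$$\frac k{\sqrt N}\mathcal R=-\frac12\sum_{i=0}^2\partial_0\partial_i^2q(\xi_N)+o_P(1)=-\frac{\operatorname{sign}\xi_{N,0}}{4|\xi_N'|}+o_P(1).$$
The other terms in (B.3) are $O_P(k^{-1/2})$. This is $o_P(\sqrt N/k)$ because $m\to\infty$. ∎

### Proof of Theorem 4.2

Put $x=N\beta_0$ and
$$S_p=\frac1{2N}\sum_{I_p}(\sigma e^T+e\sigma^T),\qquad r_p=\frac1{N^2}\sum_{I_p}|\sigma|^2,\qquad S=\sum_pS_p,\qquad r=\sum_pr_p .$$
Since $I-2nn^T$ is symmetric and orthogonal, the loss on block $p$ is, up to a constant,
$$-x(\operatorname{tr}S_p-2n^TS_pn)+\tfrac12x^2r_p .\tag{B.8}$$
We have $\|S_p\|_4=O(k^{-1/2})$ and $\|r_p\|_4=O(1/k)$, and $r$ has an almost surely positive limit in law. All fitted values of $x$, with or without a deleted block, are therefore $O_P(1)$ uniformly. By (B.8),
$$|C_I-NV(\hat\theta)|\le O_P(1)\sum_p(|S_p|+r_p)=O_P(\sqrt k).$$

Next, telescoping gives
$$S=\tfrac12\Big(ww^T-\frac1N\sum_tee^T\Big)=\tfrac12(ww^T-I)+O_P(N^{-1/2}),\qquad w=\sigma(N+1)/\sqrt N .$$
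The two smallest eigenvalues $\lambda_1\le\lambda_2$ of $S$ thus both equal $-\frac12+O_P(N^{-1/2})$. They are distinct almost surely. Indeed, the discriminant is a polynomial in the Gaussian data, and it is nonzero when $e(1),e(2)$ are orthonormal and the other $e(t)$ vanish.

Let $n,n'$ be corresponding unit eigenvectors. Choose $\delta>0$ with $P(|w|^2>1+\delta)>0.78$. This is possible because $|w|^2$ is $\chi^2_3$ and $P(\chi^2_3>1)>0.8$. On this event, apart from a set of vanishing probability, $\hat n=\pm n$ and
$$\hat x=\frac{\operatorname{tr}S-2\lambda_1}{r}=\frac{|w|^2-1}{2r}+o_P(1)>0 .$$
The Hessian is then positive definite. Along the rotation of $n$ towards $n'$, the second derivative of $NV$ is $4\hat x(\lambda_2-\lambda_1)$, and the derivative of (B.8) is $4\hat x\,n'^TS_pn$. The Cauchy–Schwarz inequality gives
$$N\big(C_1-V(\hat\theta)\big)\ge\frac{4\hat x}{\lambda_2-\lambda_1}\sum_p(n'^TS_pn)^2 .\tag{B.9}$$

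The entries of $\sum_pS_p\otimes S_p$ differ from the predictable quadratic variation of $S$ by a sum of $k$ martingale differences, each of $L^2$ norm $O(1/k)$. Uniformly over orthonormal pairs, therefore,
$$\sum_p(n'^TS_pn)^2=\frac1{4N^2}\sum_t\big((n^T\sigma)^2+(n'^T\sigma)^2\big)+O_P(k^{-1/2}).$$
The right side is bounded away from zero in probability, because $N^{-2}\sum_t\sigma\sigma^T$ has a positive definite limit. Since $\lambda_2-\lambda_1=O_P(N^{-1/2})$, the bound (B.9) exceeds $c_0\sqrt N$ with probability at least $3/4$ when $c_0$ is small and $k$ is large. ∎
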